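# The Optimal Contraction Factor for Tree-Dependent Sequential Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing a function class with a 1-Lipschitz map cannot increase its Rademacher complexity, but it can increase its sequential Rademacher complexity on a given tree. For symmetric classes with integer values in $[-C,C]$ and sequential dimension $d$, Block, Rakhlin and Sellke (2026) showed that the largest increase on trees of depth $n$ is by a factor between $\Omega(d+\log n)$ and $O(C^2d^{3/2}\log^{5/2}(Cn))$. We prove the upper bound $O(d\log(eCn/d))$ under the same hypotheses, and a lower bound $\Omega(d\log(n/d))$ that holds already for $C=1$. The optimal factor is therefore $\Theta(d\log(n/d))$ whenever $n\ge 2d$ and $C$ is at most polynomial in $n/d$.

## 1. Introduction

The contraction lemma of Ledoux and Talagrand (1991) bounds the Rademacher complexity of a loss class $\ell\circ\mathcal F$ by that of $\mathcal F$. It holds on every sample separately, so favorable structure in the data carries over from one class to the other. In online learning, samples are replaced by trees and sums of independent variables by martingales (Rakhlin et al., 2015).

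Block, Rakhlin and Sellke (2026) showed that contraction on a fixed tree can fail by a factor $\Omega(\sqrt n)$. For symmetric classes, their main theorem restores it up to a factor $O(C^2d^{3/2}\log^{5/2}(Cn))$, while their examples require a factor $\Omega(d+\log n)$. They leave the quantitative question open:

> *What is the correct order of the contraction factor on a fixed tree? Do the costs of dimension and depth add or multiply?*

We show that they multiply, and that the answer for bounded $C$ is $\Theta(d\log(n/d))$.

This is also the order of the logarithm of the worst-case sequential covering number. The martingales involved range over logarithmically many scales, however, and a union bound over a cover pays that price at every scale. We show that the price is essentially paid once, and that each further scale costs only $O(d)$. The reason is that a martingale which is likely to return near zero must be close to a bounded multiple of an average of threshold tests. For martingales of this form we prove an estimate that does not depend on $n$.

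Section 2 states the results. Section 3 outlines the upper bound and proves the lower bounds. The complete proof of the upper bound is in Appendices A and B.

### 1.1. Preliminaries on Sequential Complexity

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A *node* at time $t$ is a value of $\epsilon_{1:t}$, and $\mathbb E_t,\mathbb P_t$ denote conditioning on it. A *tree* $\mathbf z$ is a predictable $\mathcal X$-valued process, $\mathbf z_t=\mathbf z_t(\epsilon_{1:t-1})$. The **tree-dependent sequential Rademacher complexity** is
$$\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(\mathbf z_t).$$
A class is *symmetric* if $\mathcal F=-\mathcal F$. It is *$C$-integral*, for $C\ge1$, if its values lie in $[-C,C]\cap\mathbb Z$.

The **sequential scale-sensitive dimension** $\mathrm{sdim}_\alpha(\mathcal F)$ has its standard meaning (Rakhlin et al., 2015). It is the largest depth of an $\mathcal X$-valued tree $\mathbf x$ and a real-valued witness tree $\mathbf s$ such that, on each path, some $f\in\mathcal F$ satisfies $\epsilon_t(f(\mathbf x_t)-\mathbf s_t)\ge\alpha/2$ for all $t$.

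A **query** is a map $q:\mathcal F\to\{\pm1\}$ of the form $q(f)=\pm\operatorname{sgn}(f(x)-s)$, where $\operatorname{sgn}0=-1$. For $G\subseteq\mathcal F$, let $\dim G$ be the largest depth of a complete decision tree of queries in which every leaf is reached by a member of $G$. Put $\dim\emptyset=-1$. For integer-valued classes, moving thresholds to half-integers shows that $\dim=\mathrm{sdim}_\alpha$ for all $\alpha\in(0,1]$. For binary classes this is the Littlestone dimension. By definition, if $0\le\dim G<\infty$, then
$$\text{every query splits }G\text{ into two parts, at least one of dimension less than }\dim G.\tag{1}$$

The letter $c$ and the symbol $\lesssim$ denote absolute constants, which may change from line to line.

### 1.2. Related Work

**Contraction.** The closest work is Block, Rakhlin and Sellke (2026), and we know of no later improvement of their fixed-tree bounds. Their introduction quotes a factor $O(d\log^2n)$, and our bound improves on that as well. Our lower bound develops their use of runs of equal signs. The inequalities of Rakhlin et al. (2015) and Block et al. (2021) take a supremum over trees on both sides, which is a different problem.

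**Covers and decompositions.** Fractional sequential covers of size independent of $n$ are due to Alon et al. (2021) and Block et al. (2021). Shao and Tao (2026) obtain ordinary covers of this kind. These covers allow squared error proportional to $n$, whereas we must control the unnormalized error. Lemma B.7 is a weighted version of the former authors' argument, based on random updates of the algorithm of Littlestone (1988).

Lemmas B.1 and B.2 are related to the irreducible classes of Ghazi et al. (2021), the depth-weighted potential of Lyu (2025), and the mixture predictors of Hanneke et al. (2021). Lemma B.3 draws on the classical relation between trees and thresholds (Hodges, 1981).

**Martingale transforms.** The stopping times in Appendix A follow the sparse domination method, as applied to martingale transforms by Lacey (2017).

## 2. Main Results

**Theorem 2.1.** *Let $\mathcal F$ be symmetric and $C$-integral, with $\mathrm{sdim}_\alpha(\mathcal F)\le d$ for some $\alpha\in(0,1]$, where $1\le d\le n$. If $|\ell(x)|\le|x|$ for all $x$, then on every tree*
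$$\mathcal R_n^{\rm seq}(\ell\circ\mathcal F,\mathbf z)\lesssim d\log\Big(\frac{eCn}{d}\Big)\,\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z).$$

Subtracting $\ell(0)$ shows that the theorem covers every 1-Lipschitz $\ell$. Theorem A.1 extends it to real-valued classes. The restriction $d\le n$ is harmless: for symmetric classes the factor $n$ always suffices, since Jensen's inequality gives $\mathbb E\sup_f|f(\mathbf z_t)|\le n\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z)$.

The next result shows that the product of dimension and logarithm is necessary.

**Theorem 2.2.** *For $d\ge1$ and $n\ge2d$, there are a symmetric $\{0,\pm1\}$-valued class with $\dim\mathcal F\le d$ and a tree such that*
$$\max_\epsilon\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(\mathbf z_t)\le2,\qquad \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_t|f(\mathbf z_t)|\ge\frac d8\log_2\frac nd .$$

Let $K(n,d,C)$ be the smallest factor valid for all $\mathcal F,\ell,\mathbf z$ as in Theorem 2.1. The two theorems give, for each fixed $a$,
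$$K(n,d,C)=\Theta\big(d\log(n/d)\big)\qquad\text{when } n\ge2d,\quad 1\le C\le(n/d)^a .$$
The logarithm of $C$ cannot be dropped either.

**Proposition 2.3.** *$K(n,1,C)\ge\frac18\min\{n,\log_2C\}$. Hence $K(n,1,C)=\Theta(\min\{n,\log(Cn)\})$ for all $n\ge2$ and $C\ge1$.*

## 3. Proofs of the Main Results

### 3.1. Proof Sketch of Theorem 2.1

It suffices to treat finite $\mathcal F$. Equip $\mathbb R^{\mathcal F}$ with the supremum norm. Let $\mathcal K\subseteq\mathbb R^{\mathcal F}$ be the convex hull of the queries, which is a symmetric set. Put
$$M_t(f)=\sum_{s\le t}\epsilon_sf(\mathbf z_s),\qquad Y=\|M_n\|,\qquad Y_t=\mathbb E_tY,\qquad S_t=\mathbb E_t\sqrt Y .$$
We have $\|M_t\|\le Y_t$ and $S_t^2\le Y_t$. When $S_t^2\ll Y_t$, the martingale is likely to finish far below the scale $Y_t$. This constrains its current position.

**Lemma 3.1.** *At every node and for every $\lambda>0$,*
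$$\operatorname{dist}(M_t,\lambda\mathcal K)\le16S_t^2+8Y_t^2/\lambda .$$

The main work is a chaining bound for martingales satisfying such a constraint.

**Proposition 3.2.** *Let $\mathcal F$ be finite with $\dim\mathcal F\le d$, where $d\ge1$, and let $x_t\in\mathbb R^{\mathcal F}$ be predictable. Divide $[0,n]$ at deterministic integer times into at most $d$ intervals, called epochs. On an epoch $[t_-,t_+]$ put $N_t=\sum_{t_-<s\le t}\epsilon_sx_s$. Suppose there are integers $\Lambda_k\ge100\cdot2^k$ such that, at every node of every epoch,*
$$\|N_t\|\le1,\qquad\operatorname{dist}(N_t,\Lambda_k\mathcal K)\le2^{-k}/100\quad\text{for all }k\ge1.$$
*Then for every $\theta:\mathbb R\to[-1,1]$,*
$$\mathbb E\max_f\sum_{t=1}^n\epsilon_tx_t(f)\,\theta(f(\mathbf z_t))\lesssim d\sum_{k\ge1}2^{-k}\log\Lambda_k .$$

We take $\theta(x)=\ell(x)/x$ and divide time into stages during which $Y_t$ and $S_t$ grow by at most a constant factor. A stage starting at $\sigma$ then costs about $dY_\sigma$, plus $dS_\sigma^2$ times a logarithm. Summing the first terms loses one logarithm, through Doob's weak-type inequality. Summing the second terms loses only a constant, because $\mathbb E\max_tS_t^2\le4\mathbb EY$. The two logarithms therefore add.

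### 3.2. Proof of Theorem 2.2

Let $h\ge1$ be the largest integer with $dh2^h\le n$, and put $m=d2^h$. Maximality gives $4^{h+1}>n/d$, so $h\ge\frac14\log_2(n/d)$.

The domain consists of pairs $(b,s)$, where $b$ is a nonempty word over $[m]$ of length at most $d$ and $s\in\{0,\pm1\}$. For $a\in[m]^d$ let
$$f_a(b,s)=s\,\mathbf 1\{b\text{ is a prefix of }a\},\qquad\mathcal F=\{0\}\cup\{\pm f_a:a\in[m]^d\}.$$

To bound the dimension, descend a complete decision tree all of whose leaves are reached. First take the answer opposite to that of the zero function. This determines the sign of $\pm f_a$ and a nonempty prefix of $a$. Afterwards, predict the value at $(b,s)$ by treating $b$ as a prefix of $a$ only if it is already known to be one, and take the answer contradicting the prediction. Each step lengthens the known prefix, so the depth is at most $d$.

Divide the first $mh$ times into $m$ slots of length $h$. Call a slot *good* if all its signs are $+1$. Consider position $p\in\{0,\dots,h-1\}$ of slot $j$, and let $b_1<\dots<b_i$ be the earlier good slots. If $i<d$ and the previous $p$ signs of this slot were $+1$, play
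$$\big((b_1,\dots,b_i,j),\,(-1)^{ih+p}\big).$$
At all other times play a point with $s=0$.

Along any path, the nonzero values of $f_a$ alternate between $1$ and $-1$. All of them except possibly the last meet the sign $+1$. Thus $|M_n(f_a)|\le2$.

Let $X$ be the number of good slots. If $X\ge1$, let $a$ list the first $\min(X,d)$ of them, repeating the last entry if necessary. Then $\sum_t\epsilon_t|f_a(\mathbf z_t)|=h\min(X,d)$. If $X=0$, use the zero function. Since $X$ has mean $d$ and variance at most $d$,
$$\mathbb E\min(X,d)=d-\tfrac12\mathbb E|X-d|\ge d/2 .$$
The expected supremum is therefore at least $dh/2$. ∎

### 3.3. Proof of Proposition 2.3

We use the classical doubling martingale. Let $m=\min\{n,1+\lfloor\log_2C\rfloor\}$, give the nodes distinct labels, and take $\mathcal F=\{0,\pm f\}$. Set $f(\mathbf z_t)=(-1)^t2^{t-1}$ if $t\le m$ and $\epsilon_s=(-1)^s$ for all $s<t$, and set it to zero otherwise. A class of three functions has dimension at most one.

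The sum $M_n(f)$ equals $2^m-1$ with probability $2^{-m}$ and $-1$ otherwise, so $\mathbb EY\le2$. For odd $t\le m$, the pattern first breaks at time $t$ with probability $2^{-t}$, and then $\sum_s\epsilon_s|f(\mathbf z_s)|\ge2^{t-1}$. The expected positive part of this sum is thus at least $m/4$. ∎

## 4. Discussion

The contraction factor on a fixed tree is now determined up to constants when $n\ge2d$ and $C$ is polynomial in $n/d$, and for all $C$ when $d$ is bounded. We have not determined it when $d$ grows and $C$ is superpolynomial. It would also be useful to extend Theorem A.1 to classes whose scale-sensitive dimension diverges at small scales.

## A. Proof of Theorem 2.1

We prove a more general statement, using Proposition 3.2.

**Theorem A.1.** *Let $\mathcal F$ take values in $[-C,C]$, with $\dim\mathcal F\le d$ and $1\le d\le n$. Let $\mathbf z$ have depth at most $n$, and suppose $R=\mathbb E\sup_f|\sum_t\epsilon_tf(\mathbf z_t)|>0$. If $|\ell(x)|\le|x|$ for all $x$, then*
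$$\mathbb E\sup_f\sum_t\epsilon_t\ell(f(\mathbf z_t))\lesssim dR\log\Big(e+\frac{Cn}{dR}\Big).$$

We repeatedly use the fact that a nonnegative martingale driven by fair signs at most doubles in one step.

*Proof of Lemma 3.1.* We may assume $Y_t>0$. Let $\sigma$ be the first $u\ge t$ with $Y_u>4Y_t$, or $n$ if there is none. Let
$$A=\Big\{\max_{u\ge t}Y_u\le4Y_t,\ \ Y\le16S_t^2\Big\}.$$
Doob's and Markov's inequalities give $\mathbb P_t(A)\ge1/2$. The event $A$ is determined at time $\sigma$, and $\sigma=n$ on $A$. Hence there are predictable scalars $a_u$ with
$$\frac{\mathbf 1_A}{\mathbb P_t(A)}=1+\sum_{t<u\le\sigma}a_u\epsilon_u,\qquad\mathbb E_t\sum_{t<u\le\sigma}a_u^2\le1 .$$
Since $\|M_\sigma\|\le Y_\sigma\le8Y_t$, every $f$ satisfies
$$\mathbb E_t\sum_{t<u\le\sigma}f(\mathbf z_u)^2\le\mathbb E_tM_\sigma(f)^2\le8Y_t^2 .$$
Orthogonality of martingale differences gives
$$M_t(f)=\mathbb E_t[M_n(f)\mid A]-\mathbb E_t\sum_{t<u\le\sigma}a_uf(\mathbf z_u).$$
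The first term is at most $16S_t^2$ in absolute value. In the second, clip $f(\mathbf z_u)$ to $[-\lambda|a_u|,\lambda|a_u|]$. Each summand changes by at most $f(\mathbf z_u)^2/\lambda$, so the term changes by at most $8Y_t^2/\lambda$.

The clipped value equals $\lambda|a_u|\,\mathbb E_s\operatorname{sgn}(f(\mathbf z_u)-s)$, with $s$ uniform on that interval. As a function of $f$, each clipped summand therefore lies in $\lambda a_u^2\mathcal K$, and the expected sum lies in $\lambda\mathcal K$. ∎

*Proof of Theorem A.1.* Put $b=Cn/d$ and $\psi(x)=x\log(e+b/x)$, with $\psi(0)=0$. This function is concave and increasing. There are finitely many paths, so by approximation we may assume that $\mathcal F$ is finite. We use the notation of Section 3.1, with $Y$ the norm at the final time.

Set $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $Y_t>4Y_{\sigma_i}$ or $S_t>4S_{\sigma_i}$, or $\infty$ if there is none. By Doob's inequality, $\mathbb P_{\sigma_i}(\sigma_{i+1}=\infty)\ge1/2$ whenever $\sigma_i<\infty$. Consequently every nonnegative adapted process $\varphi$ satisfies
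$$\mathbb E\sum_{i:\sigma_i<\infty}\varphi_{\sigma_i}\le2\,\mathbb E\sum_{i:\sigma_i<\infty=\sigma_{i+1}}\varphi_{\sigma_i}\le2\,\mathbb E\max_t\varphi_t.\tag{2}$$

Condition on the node at $\sigma=\sigma_i$, and write $\sigma'=\sigma_{i+1}$. If $Y_\sigma=0$, all later increments vanish. Otherwise apply Proposition 3.2 below this node, with epochs of length at most $\lceil n/d\rceil$ and with
$$x_t(f)=\frac{f(\mathbf z_t)\mathbf 1\{t\le\sigma'\}}{16Y_\sigma},\qquad\theta(x)=\frac{\ell(x)}x,\qquad\theta(0)=0 .$$
Up to and including time $\sigma'$ we have $Y_t\le8Y_\sigma$ and $S_t\le8S_\sigma$. Each $N_t$ is a difference of two values of $M/(16Y_\sigma)$ from this stage. Thus $\|N_t\|\le1$, and with $\beta=S_\sigma^2/Y_\sigma$, Lemma 3.1 gives
$$\operatorname{dist}(N_t,\Lambda\mathcal K)\le128\beta+8/\Lambda\qquad\text{for all }\Lambda>0 .$$
Each evaluation $f\mapsto f(x)$ lies in $C\mathcal K$, so also $N_t\in(b/Y_\sigma)\mathcal K$. We may therefore take
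$$\Lambda_k=\begin{cases}1600\cdot2^k,&2^{-k}\ge25600\beta,\\ 1600\cdot2^k\lceil b/Y_\sigma\rceil,&\text{otherwise.}\end{cases}$$
The proposition yields
$$\mathbb E_\sigma\max_f\sum_{\sigma<t\le\sigma'}\epsilon_t\ell(f(\mathbf z_t))\lesssim dY_\sigma+dS_\sigma^2\log(1+b/Y_\sigma).$$
The left side is also at most $Cn=db$. Since $S_\sigma^2\le Y_\sigma$, it is $\lesssim d\min(Y_\sigma,b)+d\psi(S_\sigma^2)$.

Sum over the stages using (2). The theorem follows because Doob's inequalities and Jensen's inequality give
$$\mathbb E\max_t\min(Y_t,b)\le\int_0^b\min(1,R/u)\,du\le2\psi(R),\qquad\mathbb E\max_t\psi(S_t^2)\le\psi(4R)\le4\psi(R).\quad∎$$

*Proof of Theorem 2.1.* Stop at the first node where some $f\in\mathcal F$ is nonzero at the next point of the tree. Paths with no such node contribute nothing to either side. Below such a node, integrality and Jensen's inequality give $R\ge1$ for the remaining subtree. Apply Theorem A.1 there and average over these nodes. Symmetry removes the absolute value in $R$. ∎

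## B. Proof of Proposition 3.2

At each scale $r=2^{-k}$ we approximate $N(f)$ by a martingale that is changed $O(d)$ times. The changes have a short description, and between changes the difference of consecutive approximations has expected quadratic variation $O(r^2)$. A weight on subclasses controls both the number of changes and their description.

### B.1. A Weight on Subclasses

Fix an integer $\Lambda\ge100$ and put $\gamma=1-\Lambda^{-10}$. For $g:\mathcal F\to[0,\infty)$ define
$$\rho(g)=\sup_{\mathcal T}\sum_{v\text{ leaf of }\mathcal T}\gamma^{\operatorname{depth}(v)}\max_{f\text{ reaching }v}g(f).$$
The supremum is over finite decision trees of queries, and an empty maximum is zero. We call $\rho(G)=\rho(\mathbf 1_G)$ the *weight* of $G$.

The functional $\rho$ is monotone, positively homogeneous and subadditive. It therefore satisfies Jensen's inequality $\rho(\mathbb Eg)\le\mathbb E\rho(g)$ and Markov's inequality $\rho\{g\ge a\}\le\rho(g)/a$.

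**Lemma B.1.**

1. *For nonempty $G$, $1\le\rho(G)\le\Lambda^{10\dim G}$.*
2. *If a randomized procedure makes at most $m$ queries to $f$ and outputs $i$ with probability $\pi_i(f)$, then $\sum_i\rho(g\pi_i)\le\gamma^{-m}\rho(g)$.*
3. *Every nonempty $G$ carries a probability measure $\nu$ with $\int g\,d\nu\le2\rho(g\mathbf 1_G)/\rho(G)$ for all $g\ge0$.*

*Proof.* For part 1, the tree with one leaf gives the lower bound. The upper bound follows by induction on the tree, using (1) and
$$\gamma\big((1-\gamma)^{-k}+(1-\gamma)^{1-k}\big)\le(1-\gamma)^{-k}.$$
For part 2, first let the procedure be deterministic, and attach nearly optimal trees to its leaves. The randomized case follows by Jensen's inequality. For part 3, choose a tree whose value on $\mathbf 1_G$ is at least $\rho(G)/2$. At each leaf $v$ reached by $G$, give one member of $G$ reaching it mass proportional to $\gamma^{\operatorname{depth}(v)}$. ∎

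### B.2. Approximation at One Scale

Fix an epoch, a scale $r=2^{-k}$, and $\Lambda=\Lambda_k\ge100/r$. At every node, choose a distribution on queries such that $v_t=\Lambda\mathbb E_q q$ satisfies $\|N_t-v_t\|\le r/100$.

**Lemma B.2.** *If $\rho(G)\le w$, then $G$ can be partitioned into at most $2\Lambda^9$ parts with the following property. Each part $H$ either is **light**, meaning $\rho(H)\le w/\Lambda$, or has a **center**: a martingale $y$ with $|y|\le1$ such that, at every node of the epoch,*
$$\rho\{f\in H:|N_t(f)-y_t|>r\}\le\Lambda^{-5}w.\tag{3}$$

*Proof.* As long as a query splits some part into two sets of weight greater than $\Lambda^{-9}w$, make that split. After $2\Lambda^9$ splits the weights would sum to more than $2w$. This contradicts Lemma B.1(2), since $\gamma^{-2\Lambda^9}\le2$. So the process stops with at most $2\Lambda^9$ parts.

Let $H$ be a final part that is not light. Each query $q$ has a sign $p(q)$ with $\rho\{f\in H:q(f)\ne p(q)\}\le\Lambda^{-9}w$. At a given node put $\bar v=\Lambda\mathbb E_qp(q)$. Jensen's inequality gives
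$$\rho(\mathbf 1_H|v_t-\bar v|)\le2\Lambda^{-8}w .$$
Take $\nu$ for $H$ from Lemma B.1(3), and set $y_t=\int N_t\,d\nu$. Then $|y_t-\bar v|\le r/100+4\Lambda^{-7}\le r/4$. Thus $|N_t(f)-y_t|>r$ implies $|v_t(f)-\bar v|>r/2$, and Markov's inequality gives (3). ∎

Fix such a triple $(H,w,y)$ with $w\le\Lambda^{10d}$, and put $X_t(f)=N_t(f)-y_t\in[-2,2]$. The next lemma says that sets of large weight cannot move too often.

**Lemma B.3.** *Let $m=2^h$, and let $t_0\le\dots\le t_m$ be stopping times in the epoch. Conditionally on the node at $t_0$,*
$$\min_{0\le i<m}\mathbb E\,\rho\{f\in H:|X_{t_{i+1}}(f)-X_{t_i}(f)|>r\}\le2\Lambda^2m^{-1/5}w .$$

*Proof.* Put $\delta=r/10$. For a sign $\varsigma$ and $\xi\in\delta\mathbb Z\cap[-2,2]$, let $Z_i=\varsigma(X_{t_i}-\xi)\in[-4,4]$ and
$$U_i=\{f\in H:Z_i(f)\le-2\delta,\ Z_{i+1}(f)\ge2\delta\}.$$
There are at most $\Lambda$ pairs $(\varsigma,\xi)$, and their sets $U_i$ cover the $i$th set in the statement. Fix one pair.

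For a fixed path, define a randomized test of the sign of $Z_j(f)$. Estimate $v_{t_j}(f)$ from $\Lambda^5$ independent queries, compute the resulting sign, and flip it with probability $1/4$. The estimate has variance at most $\Lambda^{-3}$. By Chebyshev's inequality, the sign before flipping is correct with probability at least $0.99$ if $|Z_j(f)|\ge\delta$.

Let $\phi_j(f)\in[1/4,3/4]$ be the probability of the answer "$+$". It is determined at time $t_j$. Moreover $\phi_j\ge0.74$ when $Z_j\ge\delta$, and $1-\phi_j\ge0.74$ when $Z_j\le-\delta$.

Consider the balanced search tree with leaves $0,\dots,m-1$, whose internal vertex $j$ separates leaves $i<j$ from leaves $i\ge j$. Run the test for $Z_j$ at vertex $j$. Search A goes left on "$+$", and search B goes left on "$-$". Let $\pi_i^A(f)$ and $\pi_i^B(f)$ be their probabilities of reaching $i$. On every path, Lemma B.1(2) gives
$$\sum_i\big(\rho(\mathbf 1_H\pi_i^A)+\rho(\mathbf 1_H\pi_i^B)\big)\le2\gamma^{-h\Lambda^5}w\le2(1.01)^hw.\tag{4}$$

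The route to $i$ has, say, $l(i)$ left turns, all at vertices $j\ge i+1$. Its right turns are at vertices $j\le i$. Let $Q_i^A=\prod(1-\phi_j)$ and $Q_i^B=\prod\phi_j$, with both products over the right turns. These are determined at time $t_i$, and
$$Q_i^A+Q_i^B\ge\sqrt{Q_i^AQ_i^B}\ge(3/16)^{(h-l(i))/2}\ge0.43^{h-l(i)}.$$

By optional stopping, a martingale bounded by 4 that starts at or above $2\delta$ stays at or above $\delta$ with probability at least $\delta/4\ge1/\Lambda$. Apply this to $Z$ from index $i+1$ and to $-Z$ from index $i$. For every $f$,
$$\mathbb E_{t_{i+1}}\pi_i^A\ge\Lambda^{-1}0.74^{l(i)}Q_i^A\mathbf 1\{Z_{i+1}\ge2\delta\},\qquad\mathbb E_{t_i}\pi_i^B\ge\Lambda^{-1}0.74^{l(i)}Q_i^B\mathbf 1\{Z_i\le-2\delta\}.$$
Both indicators equal one on $U_i$. Jensen's inequality and subadditivity give
$$\mathbb E\rho(\mathbf 1_H\pi_i^A)+\mathbb E\rho(\mathbf 1_H\pi_i^B)\ge\Lambda^{-1}0.74^{l(i)}0.43^{h-l(i)}\,\mathbb E\rho(U_i).$$
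Sum over $i$ and over $(\varsigma,\xi)$, and use (4). The lemma follows from $\sum_i0.74^{l(i)}0.43^{h-l(i)}=1.17^h$ and $1.01/1.17<2^{-1/5}$. ∎

**Blocks.** A *phase* consists of $(H,w,y)$ and a starting node. We divide the times from its start to $t_+$ into nested blocks. Put
$$J=2d,\qquad\alpha_j=\Lambda^{-5(j+1)},\qquad\kappa_j=\Lambda^{-3(j+1)}.$$
For each $1\le j\le J$, partition these times greedily into *$j$-intervals*. A $j$-interval starting at $s$ ends at the first $t\ge s$ such that either $t=t_+$, or at least one value of $\epsilon_{t+1}$ would give
$$\rho\{f\in H:|X_{t+1}(f)-X_s(f)|>r\}>\alpha_jw .$$
If $t<t_+$, the next interval starts at $t+1$. The starts and ends are stopping times.

For $0\le j\le J$, a *$j$-cut* is either $t_+$ or the end of a $j'$-interval with $1\le j'\le j$. Every time is declared a $(J+1)$-cut. The *$j$-blocks* are the consecutive intervals of time that end at the $j$-cuts. On every path, each $j$-block $[s,e]$ with $j\le J$ satisfies
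$$\rho\{f\in H:|X_e(f)-X_s(f)|>2r\}\le2\alpha_jw.\tag{5}$$
For $j=0$ this follows from (3). For $j\ge1$ it holds because the block lies inside one $j$-interval.

Let $0\le j\le J$, let $a$ be a $(j+1)$-cut, and let $[s,e]$ be the $j$-block containing $a$. We say that

- a function $f$ **fails** at $a$, at level $j$, if $\mathbb P_a(|X_e(f)-X_s(f)|>2r)>\kappa_j$;
- a real martingale $L$ is **rough** at $a$, at level $j$, if $\mathbb P_a(|L_e-L_s|>4r)>2\kappa_j$.

When no level is named, we mean at some level. If $f$ does not fail at $a$, then $X(f)$ is not rough at $a$.

**Lemma B.4.**

1. *The members of $H$ that fail at a given node at level $j$ have weight at most $\Lambda^{-(j+1)}w$. No member of $H$ fails at level $J$.*
2. *For $1\le j\le J$ there is $m_j\le\Lambda^{cj}$ such that, from any node of the phase, the probability of at least $i$ present or future $j$-cuts is at most $2\cdot2^{-i/m_j}$.*

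*Proof.* By (5) and the Jensen and Markov inequalities, the weight in part 1 is at most $2\alpha_jw/\kappa_j$. At level $J$ the set in (5) is empty, because $2\alpha_Jw<1$.

For part 2, let $m$ be the least power of two with $m\ge(8\Lambda^2/\alpha_j)^5$. Apply Lemma B.3 to the starts of $m+1$ successive $j$-intervals, using $t_+$ for those that do not exist. When an interval ends before $t_+$, its defining inequality is realized at the next step with probability at least $1/2$. So the probability $p$ that the first $m$ intervals all end before $t_+$ satisfies $p\alpha_jw/2\le2\Lambda^2m^{-1/5}w$. Thus $p\le1/2$.

Iterating, the expected number of remaining ends of $j$-intervals is at most $2m+1$ from any node. Summing over $j'\le j$, the expected number of remaining $j$-cuts is at most some integer $\bar m\le\Lambda^{cj}$, again from any node. By Markov's inequality, each successive batch of $2\bar m$ cuts occurs with conditional probability at most $1/2$. Take $m_j=2\bar m$. ∎

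The following bound does not depend on the number of levels.

**Lemma B.5.** *Let $L$ be a martingale with $|L|\le2$. Fix a node of the phase at time $t$. Let $T$ be the first time at or after $t$ at which $L$ is rough, or $t_+$ if there is none. Then*
$$\mathbb E_t\sum_{t<u\le T}(L_u-L_{u-1})^2\le65r^2 .$$

*Proof.* All expectations are conditional on the node. Let $[s_j,e_j]$ be the $j$-block containing $t$. Then $t=e_{J+1}\le e_J\le\dots\le e_0=t_+$, and each $L_{s_j}$ is a known constant. Put $A_j=\{e_{j+1}<T\}$, so that $\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_J$. Define
$$V_j=\min_{a\in[-2,2]}\mathbb E[(L_{e_{j+1}}-a)^2;A_j],\qquad\Delta_j=\mathbb E[(L_{e_j}-L_{e_{j+1}})^2;A_j].$$
The quantity to be bounded is at most $\sum_{j=0}^J\Delta_j$. Since $A_j$ is determined at time $e_{j+1}$, orthogonality gives, for all $a\in[-2,2]$,
$$V_j+\Delta_j\le\mathbb E[(L_{e_j}-a)^2;A_j].$$
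Let $a'$ be a minimizer for $V_{j-1}$, and take $a$ to be its projection onto $I=[L_{s_j}-4r,L_{s_j}+4r]$. Then $a\in[-2,2]$. If $L_{e_j}\in I$, we have $|L_{e_j}-a|\le\min(|L_{e_j}-a'|,8r)$. On $A_j$ the martingale is not rough at $e_{j+1}$, so $\mathbb P(A_j\cap\{L_{e_j}\notin I\})\le2\kappa_j$. Therefore
$$V_j+\Delta_j\le V_{j-1}+64r^2\,\mathbb P(A_j\setminus A_{j-1})+32\kappa_j .$$
Summing, with $V_{-1}=0$, gives $\sum_j\Delta_j\le64r^2+64\Lambda^{-3}\le65r^2$. ∎

We will apply this lemma to the difference of two centers. If that difference becomes rough, the finer class can be reduced.

**Lemma B.6.** *Let $(H',w',y')$ satisfy (3) in the same epoch at a scale $r'\le r$, with parameters $\Lambda',\rho'$. If $y'-y$ is rough at $a$ for the phase above, then*
$$\rho'\{f\in H':f\text{ does not fail at }a\text{ for that phase}\}\le w'/\Lambda' .$$

*Proof.* Put $L=y'-y$ and $X'(f)=N(f)-y'$, so that $L=X(f)-X'(f)$. Take a level $j$ and block $[s,e]$ witnessing roughness. The event $E=\{|L_e-L_s|>4r\}$ has $\mathbb P_a(E)>2\kappa_j$.

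If $f$ does not fail, then conditionally on $E$ we have $|X_e(f)-X_s(f)|\le2r$ with probability at least $1/2$. In that case $|X'_e(f)-X'_s(f)|>2r'$. Thus every such $f$ satisfies
$$\mathbb E_a\big[\mathbf 1\{|X'_e(f)|>r'\}+\mathbf 1\{|X'_s(f)|>r'\}\ \big|\ E\big]\ge1/2 .$$
Inequality (3) holds at every node, so it remains valid under this conditioning. Jensen's and Markov's inequalities bound the weight by $4(\Lambda')^{-5}w'$. ∎

### B.3. Multipliers

The next lemma handles the dependence of $\theta(f(\mathbf z_t))$ on $f$.

**Lemma B.7.** *For every predictable real sequence $u_t$,*
$$\mathbb E\exp\Big(\max_f\sum_t\epsilon_tu_t\theta(f(\mathbf z_t))-c\sum_tu_t^2\Big)\le\exp(cd).$$

*Proof.* For nonempty $G$, let $p_G(x)$ be the least $p$ such that $\{f\in G:f(x)\le p\}$ has dimension $\dim G$. By minimality and (1), the subclasses with $f(x)<p$ and with $f(x)>p$ both have smaller dimension. Put $p_\emptyset=0$, $V=\sum_tu_t^2$, and $I_j=\{t:0<|u_t|\le2^{-j}\}$ for $j\ge1$.

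Learner $j$ holds a class $G$, initially $\mathcal F$, and predicts $p_t^j=p_G(\mathbf z_t)$ at each $t\in I_j$. For a fixed path, consider two laws for its update after such a prediction. Under each, the learners are independent.

- Under $P$, it restricts $G$ to the functions strictly above the prediction with probability $u_t^2$, and to those strictly below with probability $u_t^2$. Otherwise it does nothing.
- Under $Q_f$, if $p_t^j\ne f(\mathbf z_t)$, it restricts to the side containing $f$ with probability $4^ju_t^2$. Otherwise it does nothing.

Under $Q_f$ each learner makes at most $d$ restrictions. Hence
$$\mathbb E_{Q_f}\sum_{t\in I_j}u_t^2\,\mathbf 1\{p_t^j\ne f(\mathbf z_t)\}\le d4^{-j},\tag{6}$$
and the likelihood ratio $dQ_f/dP$ of learner $j$ is at most $4^{jd}\exp(4V)$.

Put $\theta_t^j=\theta(p_t^j)$, $\theta_t^0=0$, and $b_t^j=\mathbf 1\{t\in I_j\}u_t(\theta_t^j-\theta_t^{j-1})$. The variables
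$$\Xi_j=\mathbb E_P\exp\Big(2^j\sum_t\epsilon_tb_t^j-\tfrac12 4^j\sum_t(b_t^j)^2\Big)$$
do not depend on $f$. They satisfy $\mathbb E\,\Xi_j\le1$, because $b^j$ is predictable once the learners' random seeds under $P$ are fixed. Changing measure for learners $j-1$ and $j$, and using Jensen's inequality, gives
$$\mathbb E_{Q_f}\sum_t\epsilon_tb_t^j\le2^{j-1}\mathbb E_{Q_f}\sum_t(b_t^j)^2+2^{-j}(\log\Xi_j+2jd\log4+8V).$$
The expected sum of squares is at most $V$ for $j=1$. For $j\ge2$ it is at most $20d4^{-j}$, by (6).

For $t\in I_j\setminus I_{j+1}$, the sum $\sum_ib_t^i=u_t\theta_t^j$ differs from $u_t\theta(f(\mathbf z_t))$ by at most $2^{j+2}u_t^2\mathbf 1\{p_t^j\ne f(\mathbf z_t)\}$. By (6), these errors total at most $4d$ in $Q_f$-expectation. Times outside $I_1$ contribute at most $2V$. So on every path,
$$\max_f\sum_t\epsilon_tu_t\theta(f(\mathbf z_t))\le c(d+V)+\sum_{j\ge1}2^{-j}\log\Xi_j .$$
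Finally, $\exp(\sum_j2^{-j}\log\Xi_j)\le\sum_j2^{-j}\Xi_j$, which has expectation at most one. ∎

### B.4. Conclusion of Proof

**The approximations.** Fix $f$ and a path. For each $k\ge1$ we run a *tracker* at scale $r_k=2^{-k}$, using the weight $\rho_k$ defined by $\Lambda_k$. It holds a class $G_k$ and an integer budget $B_k$, initially $\mathcal F$ and $10d$, and maintains
$$f\in G_k,\qquad\rho_k(G_k)\le\Lambda_k^{B_k}.\tag{7}$$

Fix in advance a numbered partition and centers for every possible application of Lemma B.2. To *open* tracker $k$, apply that lemma with $w=\Lambda_k^{B_k}$ and replace $G_k$ by the part containing $f$. If this part is light, decrease $B_k$ by one and repeat. Otherwise begin a phase at the current node, with the part's center $y^k$.

At the start of each epoch, open all trackers. Then, at each time $t_-\le t<t_+$, process the trackers in increasing order of $k$. Tracker $k$ applies the following rules until neither applies.

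1. If $f$ fails at $t$ in the tracker's phase, take the least such level $j$. Keep only the members of $G_k$ that fail at that level, decrease $B_k$ by $j+1$, and reopen the tracker.
2. Otherwise, suppose $k\ge2$ and $y^k-y^{k-1}$ is rough at $t$ for the phase of tracker $k-1$. Keep only the members of $G_k$ that do not fail at $t$ for that phase, decrease $B_k$ by one, and reopen the tracker.

Lemmas B.4 and B.6 show that (7) is preserved. In rule 2, $f$ is retained because tracker $k-1$ has already been processed. Since nonempty sets have weight at least one, $B_k\ge0$. Each tracker therefore applies the rules at most $10d$ times over the whole path.

Write the next increment of $y^k$, after the processing at time $t$, as $\epsilon_{t+1}D_{t+1}^k$. Put $y^0=0$ and $D^0=0$. After this processing $f$ does not fail at $t$, so Lemma B.5 applied to $N(f)-y^k$ gives $|x_{t+1}(f)-D_{t+1}^k|^2\le65r_k^2$. Consequently
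$$x_t(f)=\sum_{k\ge1}(D_t^k-D_t^{k-1}).\tag{8}$$

**Transcripts.** Fix $k$. The *transcript* $\tau_k(f,\epsilon)$ lists, in order, the epoch starts and the rule applications of trackers $1,\dots,k$. It has at most $11dk$ entries, which record the following.

- Each rule application records the tracker and the rule.
- An application of rule 1 also records its level $j$ and a *rank* $i$. This means that the current time is the $i$th $(j+1)$-cut of that tracker's phase, counting from the time of the preceding entry inclusively.
- Each entry records the numbers of the parts chosen in the ensuing openings, and which of them are light.

A transcript $\tau$ can be *replayed* on any path without knowing $f$. Wait until the next entry is due, and then execute it. An entry is due at the next epoch start, at the specified cut, or, for rule 2, at the first present or future time at which the relevant difference is rough. These are stopping times, and the weight bound in (7) continues to hold.

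Abandon the replay in any of the following cases:

- an epoch ends while we wait for a rule application;
- a specified part does not exist or is of the wrong kind;
- $k\ge2$ and $y^k-y^{k-1}$ is still rough for tracker $k-1$ after all entries currently due have been executed.

Let $\epsilon_tW_t^\tau$ be the increment of $y^k-y^{k-1}$ in the replay, set to zero after abandonment. Then $W^\tau$ is predictable. On a path where $\tau=\tau_k(f,\epsilon)$, the replay reproduces the original run, so $W_t^\tau=D_t^k-D_t^{k-1}$.

**Counting transcripts.** Let $p_\tau$ be the probability that $\tau=\tau_k(f,\epsilon)$ for some $f$. We claim that
$$\sum_\tau\sqrt{p_\tau}\le\exp\Big(cd\sum_{l\le k}\log\Lambda_l\Big).\tag{9}$$
Apply Lemma B.4(2) successively along the replay. It bounds $p_\tau$ by a product with one factor $2\cdot2^{-i/m}$ for each application of rule 1. Here $i$ is the rank, and $1\le m\le\Lambda_l^{c(j+1)}$ for tracker $l$ and level $j$. Summing the square root of this factor over $i$ gives at most $5m$. For each tracker the numbers $j+1$ sum to at most $10d$. So the sum over all ranks contributes at most $\prod_{l\le k}\Lambda_l^{cd}$.

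It remains to count transcripts with the ranks omitted. There are at most $(2k+2)^{11dk}$ sequences of entry types. Each tracker has at most $2^{10d}$ sequences of levels. Tracker $l$ chooses at most $21d$ parts, in at most $(4\Lambda_l^9+1)^{21d}$ ways. Since $\Lambda_l\ge100\cdot2^l$, the product of these bounds proves (9).

**A single transcript.** Suppose $A_t\ge0$ is predictable and $\mathbb E_t\sum_{u>t}A_u\le b$ at every node. Expanding the power and conditioning successively gives $\mathbb E(\sum_tA_t)^p\le p!\,b^p$. Hence $\mathbb E\exp(\sum_tA_t/2b)\le2$, which is Khas'minskii's lemma.

From one entry of the replay to the next, and after the last entry, this applies to $(W_t^\tau)^2$ with $b=65r_{k-1}^2=260r_k^2$. For $k\ge2$ the hypothesis is Lemma B.5, and for $k=1$ it follows from $|y^1|\le1$. Conditioning successively on the entries, we get
$$\mathbb E\exp\Big(\frac{\sum_t(W_t^\tau)^2}{520r_k^2}\Big)\le2^{11dk}.$$
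Put $\Gamma^\tau=\max_f\sum_t\epsilon_tW_t^\tau\theta(f(\mathbf z_t))$. Apply Lemma B.7 with $u_t=4\eta W_t^\tau/r_k$, where $\eta>0$ is a sufficiently small absolute constant. Together with the last display and Cauchy–Schwarz, it gives
$$\mathbb E\exp(2\eta\Gamma^\tau/r_k)\le\exp(cdk).\tag{10}$$

**Summation.** By Jensen's inequality, Cauchy–Schwarz, (9) and (10),
$$\mathbb E\max_f\Gamma^{\tau_k(f,\epsilon)}\le\frac{r_k}{\eta}\log\sum_\tau\sqrt{p_\tau\,\mathbb E\exp(2\eta\Gamma^\tau/r_k)}\lesssim d\,2^{-k}\sum_{l\le k}\log\Lambda_l .$$
Finally, (8) yields
$$\mathbb E\max_f\sum_t\epsilon_tx_t(f)\theta(f(\mathbf z_t))\lesssim d\sum_{k\ge1}2^{-k}\sum_{l\le k}\log\Lambda_l=2d\sum_{l\ge1}2^{-l}\log\Lambda_l .$$
This proves Proposition 3.2, and with it Theorems A.1 and 2.1. ∎
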